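# Capacitated vertex covering with additive error

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacitated vertex cover problem we may buy any number of copies of a vertex, and each copy covers a limited number of incident edges. The known 2-approximation algorithms allow an error as large as the optimum itself. We ask whether the error can be made independent of the capacities. We give a deterministic polynomial time algorithm whose cover has weight at most $OPT+\tau^*$, where $\tau^*\le OPT$ is the minimum weight of a fractional vertex cover of the graph *without capacities*. The bound holds for unit demands and, more generally, for splittable edge demands. Unless P = NP, the coefficient of $\tau^*$ cannot be reduced, even on bipartite graphs with unit weights and demands. Under the same assumption, no constant coefficient is attainable for 3-hypergraphs or for arbitrary unsplittable demands.

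*Keywords:* Additive approximation; Vertex cover; Soft capacities; LP rounding

## 1. Introduction

Consider an undirected graph $G=(V,E)$ on $n$ vertices. Vertex $v$ has a rational weight $w_v\ge0$ and an integer capacity $k_v\ge1$, and edge $e$ has an integer demand $d_e\ge1$. All numbers are given in binary. We write $\delta(v)$ for the set of edges at $v$, and $d(S)=\sum_{e\in S}d_e$.

An *assignment* $y$ divides the demand of each edge $e=\{u,v\}$ into nonnegative *shares* with $y_{eu}+y_{ev}=d_e$. The *load* of $v$ is $\ell_v(y)=\sum_{e\in\delta(v)}y_{ev}$. A vector $x\in\mathbb N_0^V$ is a *capacitated cover* if some assignment satisfies $\ell_v(y)\le k_vx_v$ for all $v$. We seek a cover of minimum weight $\sum_v w_vx_v$, and denote this minimum by $OPT$.

Given a cover, a maximum flow computation finds a suitable assignment with integer shares. Thus for unit demands this is the MINIMUM CAPACITATED VERTEX COVER problem of Guha, Hassin, Khuller and Or [9]. For general demands it is their splittable version, which they prove NP-hard on stars.

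Guha et al. [9] gave a primal–dual 2-approximation for unit demands, and Gandhi et al. [6] obtained the same factor by dependent rounding. Bar-Yehuda et al. [2] obtained factor 2 for splittable demands, even for partial covering. For hard capacities see [3,10,16], and for partition constraints see [4].

The factor 2 is inherited from vertex cover. A smaller constant is ruled out by the Unique Games Conjecture [11] and, according to a recent preprint [15], by P ≠ NP alone. However, this explains only part of the error. Let $\tau$ be the minimum weight of an ordinary vertex cover of $G$, and let

$$\tau^*=\min\Big\{\sum_v w_vz_v:\ z\ge0,\ z_u+z_v\ge1\text{ for all }\{u,v\}\in E\Big\}.$$

The support of a capacitated cover is a vertex cover, so $\tau^*\le\tau\le OPT$. The hardness of vertex cover accounts for an error of $\tau^*$. When the capacities force us to buy many copies, $OPT$ is far larger, and the error of the primal–dual algorithm can grow with it (Section 2.1). Do the capacities really force any additional error? To our knowledge this question has not been considered. We show that they do not.

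### 1.1. Summary of results

Our main result (Theorem 3.2) is a deterministic polynomial time algorithm that, for unit or splittable demands, returns a cover of weight at most

$$OPT+\tau^*.$$

This is never worse than the bound $2\,OPT$, and is strictly better unless $OPT=\tau^*$. With unit weights the error is at most $n/2$, whatever the capacities and demands. For example, the experiment design problem that motivated [9] has unit weights, unit demands and a uniform capacity $K$. There $OPT\ge|E|/K$, so our ratio is at most $1+K/\bar d$, where $\bar d$ is the average degree.

The result follows from a rounding theorem. If $x$ is feasible for a strengthened linear program and $z$ is any fractional vertex cover, then $x+z$ dominates a convex combination of capacitated covers.

In Section 4 we show that, unless P = NP, error $(1-\epsilon)\tau$ is unattainable for every fixed $\epsilon>0$. This holds on bipartite graphs, where vertex cover itself is easy and $\tau=\tau^*$. For 3-hypergraphs, and for unsplittable demands that may exceed the capacities, no constant multiple of $\tau$ is attainable.

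The rounding is easy when $z$ is integral: the vertices of a vertex cover each lose at most one copy, and the remaining vertices, which are pairwise nonadjacent, lose nothing. With a 2-approximate vertex cover this gives error $2\tau^*$. The difficulty is to let adjacent vertices lose only half a copy each. We let certain vertices alternate between shedding load onto their neighbors and taking load from them. Each sheds only when its neighbors are already helping it. After the fractional solution is rearranged, this dependence is acyclic, and Markov's inequality shows that help is available at least half of the time.

## 2. Linear programming formulation

For $v\in V$ and a nonempty set $S\subseteq\delta(v)$, put $q=q(v,S)=\lceil d(S)/k_v\rceil-1$. We use the following relaxation.

$$
\begin{aligned}
&\text{Minimize }\sum_v w_vx_v\\
&y_{eu}+y_{ev}=d_e, && e=\{u,v\}\in E,\\
&\ell_v(y)\le k_vx_v, && v\in V,\\
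&\sum_{e\in S}y_{ev}\le qk_v+(d(S)-qk_v)(x_v-q), && v\in V,\ \emptyset\ne S\subseteq\delta(v),\\
&y_{ev}\ge0, && v\in e\in E.
\end{aligned}\tag{1}
$$

The third family consists of the *residual capacity inequalities* of Magnanti, Mirchandani and Vachani [13]. For unit demands and $|S|=1$ they are the constraints $y_{ev}\le x_v$ used in [9].

They hold whenever $x_v$ is an integer, $0\le y_{ev}\le d_e$, and $\ell_v(y)\le k_vx_v$. Indeed, $0<d(S)-qk_v\le k_v$, so the right-hand side is at least $d(S)$ if $x_v\ge q+1$, and at least $k_vx_v$ if $x_v\le q$. Hence the optimal value $LP$ of (1) is at most $OPT$.

Given an assignment $y$ and a vector $x$ with $\ell_v(y)\le k_vx_v$ for all $v$, define

$$b_v=\lfloor x_v\rfloor,\qquad f_v=x_v-b_v,\qquad \rho_v=\frac{f_v}{1-f_v},\qquad t_v=\ell_v(y)-b_vk_v .$$

Thus $v$ must shed a load of $t_v$ in order to manage with $b_v$ copies. Note that $t_v\le f_vk_v$, so $t_v>0$ implies $f_v>0$. For $e=\{u,v\}$ define

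$$c_{ev}=\min\{y_{ev},\ \rho_vy_{eu}\}.$$

If $f_v>0$ and $0\le g\le c_{ev}$, then both $y_{ev}-g$ and $y_{ev}+g/\rho_v$ lie in $[0,d_e]$.

The next lemma restates results of [13] and of Atamtürk and Rajan [1] in the form we need.

**Lemma 2.1.** *For $x,y$ as above, the residual capacity inequalities at $v$ hold if and only if*

$$t_v\le\sum_{e\in\delta(v)}c_{ev}.\tag{2}$$

*If* (2) *fails, then the inequality for $S=\{e\in\delta(v):y_{ev}>f_vd_e\}$ is violated.*

**Proof.** We drop the subscript $v$ from $b,f,\rho,k,t$. The difference $y_{ev}-c_{ev}$ equals $(y_{ev}-fd_e)/(1-f)$ for $e\in S$, and is zero otherwise. So (2) is equivalent to

$$\sum_{e\in S}y_{ev}\le f\,d(S)+(1-f)bk.\tag{3}$$

If $d(S)\le bk$, then (3) holds because its left side is at most $d(S)$. If $d(S)>(b+1)k$, it holds because its left side is at most $(b+f)k$. In the remaining case $q(v,S)=b$, and (3) is the residual capacity inequality for $S$. This proves necessity and the last assertion.

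Conversely, assume (2). If $t\le0$, the inequalities hold with the integer $b$ in place of $x_v$, and hence with $x_v$. If $t>0$, choose $g_e\in[0,c_{ev}]$ with sum $t$. The shares $y_{ev}-g_e$ total $bk$. The shares $y_{ev}+g_e/\rho$ total $bk+t/f\le(b+1)k$. These two sets of shares satisfy the inequalities with $b$ and $b+1$ copies, respectively. Averaging them with coefficients $1-f$ and $f$ gives $x_v$ and the original shares. □

The lemma provides a separation routine. Therefore the ellipsoid method [8] finds an optimal rational solution of (1) in polynomial time.

### 2.1. Gap example

Neither the relaxation nor the algorithm of [9] has an error bounded in terms of $\tau$. Take $K_{3,p}$ with unit demands. The three vertices on the left have weight 2 and capacity 1. The $p$ vertices on the right have weight 3 and capacity 2. Then $\tau\le6$.

Covering the three edges at a right vertex costs 6, 5 or 6 when we buy zero, one or two copies of it. Hence $OPT=5p$. The relaxation of [9] can buy $3/2$ copies of each right vertex, at total cost $4.5p$. The primal–dual algorithm opens the right vertices first, assigns all edges to them, and pays $6p$.

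## 3. Rounding algorithm

Fix a feasible solution $(x,y)$ of (1) and a fractional vertex cover $z\in\{0,\frac12,1\}^V$. Call $v$ *critical* if $z_v=\frac12$, $f_v<\frac12$ and $t_v>0$. Let $C$ be the set of critical vertices. Note that $0<\rho_v<1$ for $v\in C$.

*High level description of the algorithm*

We construct an assignment $y^\omega$ for each $\omega\in[0,1)$, and buy

$$X_v(\omega)=\lceil \ell_v(y^\omega)/k_v\rceil$$

copies of $v$. Probabilities and expectations refer to a uniformly chosen $\omega$. The aim is to have $\mathbb E[X_v]\le x_v+z_v$ for every $v$.

*Step 1: ordering.* We modify $y$, preserving all loads and the inequalities (2), and order $C$ so that

$$c_{eu}\ge c_{ev}\quad\text{whenever } e=\{u,v\}\subseteq C\text{ and $u$ precedes $v$.}\tag{4}$$

This is done by canceling cycles (Lemma 3.3). In the later steps, $y$ and $c$ refer to the modified assignment.

*Step 2: amounts and owners.* For each edge we choose an amount $g_e\ge0$ that may be shed along it, subject to

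$$\sum_{e\in\delta(v)}\min\{g_e,c_{ev}\}\ge t_v,\qquad v\in C.\tag{5}$$

We start with $g_e=d_e$, which satisfies (5) by (2). We then visit the edges once each, lowering $g_e$ as far as (5) permits. A critical vertex is *tight* if its inequality (5) ends up as an equality. Every edge with $g_e>0$ has a tight end (Lemma 3.4). Its *owner* is its first tight end in the order.

Next consider each vertex $v$ with $z_v=0$ and $t_v>0$. Its neighbors have $z$-value 1, so its edges have no critical end and currently have $g_e=0$. Using (2), we reset these amounts so that $0\le g_e\le c_{ev}$ and $\sum_{e\in\delta(v)}g_e=t_v$, and make $v$ the owner of these edges.

These vertices and the tight vertices are called *active*. All other vertices are *passive*, and own no edges.

*Step 3: when to shed.* Each active vertex $v$ receives a set $L_v\subseteq[0,1)$. If $v$ owns $e$, its share is

$$y^\omega_{ev}=\begin{cases}y_{ev}-g_e,&\omega\in L_v,\\ y_{ev}+g_e/\rho_v,&\omega\notin L_v,\end{cases}\tag{6}$$

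and the other end takes the rest of $d_e$. Edges without an owner keep their shares.

For any vertex $v$, let $I_v$ be the set of edges at $v$ that are owned by their other end. Put

$$m_v=\sum_{e\in I_v}g_e,\qquad R_v(\omega)=\sum_{e\in I_v}(y^\omega_{ev}-y_{ev}).$$

So $R_v$ is the change in the load of $v$ caused by its neighbors.

For an active vertex with $z_v=0$ we take $L_v=[0,1-f_v)$. The tight vertices are then treated in order. When we reach $v$, the owners of the edges in $I_v$ have already been treated, so $R_v$ is known. The set $\{\omega:R_v(\omega)\le-m_v\}$ has measure at least $\frac12$ (Lemma 3.5). We let $L_v$ be its leftmost part of measure $\frac12-f_v$. This step is in the spirit of the greedy majority coloring of acyclic digraphs; see [12].

The algorithm is summarized in Fig. 1.

```
Round_Cover
  input
    1. A feasible solution (x,y) of (1).
    2. A fractional vertex cover z with values in {0, 1/2, 1}.
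  output
    A distribution over capacitated covers.
  begin
    Modify y and order C as in Lemma 3.3.
    g(e) := d(e) for every edge e.
    for every edge e
      for every critical end v of e
        a(v) := t(v) - sum of min{g(e'), c(e',v)} over e' in δ(v)\{e}.
      end for
      g(e) := the largest of 0 and these values a(v).
    end for
    Give each edge with g(e) > 0 to its first tight end.
    for every v with z(v) = 0 and t(v) > 0
      Choose g(e) in [0, c(e,v)], e in δ(v), with sum t(v).
      Give these edges to v.  L(v) := [0, 1 - f(v)).
    end for
    for every tight v, in order
      L(v) := leftmost part of {R(v) ≤ -m(v)} of measure 1/2 - f(v).
    end for
    return X(ω), ω in [0,1), as determined by (6).
  end Round_Cover
```

Fig. 1. Algorithm Round_Cover.

**Theorem 3.1.** *Round_Cover computes, in deterministic polynomial time, a distribution over at most $n+1$ capacitated covers such that $\mathbb E[X_v]\le x_v+z_v$ for every $v\in V$.*

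**Proof.** Lemmas 3.3–3.5 below show that the three steps can be carried out. The owner $v$ of an edge always has $g_e\le c_{ev}$, by Lemma 3.4 if it is tight and by construction otherwise. Hence every $y^\omega$ is an assignment, and every $X(\omega)$ is a capacitated cover. The bound on the expectations is Lemma 3.6.

Step 1 is polynomial by Lemma 3.3. Step 2 uses only additions, subtractions and comparisons. In Step 3 we maintain a partition of $[0,1)$ into half-open intervals such that each set $L_u$ defined so far is a union of intervals. When a tight vertex $v$ is treated, $R_v$ is constant on each interval. Hence $L_v$ consists of whole intervals and an initial part of at most one more.

So every active vertex adds at most one breakpoint. There are at most $n+1$ intervals in the end, and $X$ is constant on each. All breakpoints are multiples of $1/(2N)$, where $N$ is a common denominator of the $x_v$. □

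**Theorem 3.2.** *For graphs with unit or splittable demands, a capacitated cover of weight at most $LP+\tau^*\le OPT+\tau^*$ can be computed in deterministic polynomial time.*

**Proof.** The program defining $\tau^*$ has an optimal solution $z\in\{0,\frac12,1\}^V$, which can be found in polynomial time (Nemhauser and Trotter [14]). Apply Theorem 3.1 to $z$ and an optimal solution of (1). The expected weight is at most $LP+\tau^*$, so it suffices to return the lightest of the covers. □

**Lemma 3.3.** *In polynomial time we can modify $y$, preserving all loads and the inequalities* (2), *and order $C$ so that* (4) *holds.*

**Proof.** For an edge $e=\{u,v\}\subseteq C$, say that $u$ *leads* on $e$ if $\rho_vy_{eu}\le\rho_uy_{ev}$. Equivalently,

$$y_{eu}\le \frac{\rho_u}{\rho_u+\rho_v}\,d_e .\tag{7}$$

At least one end leads, and we call $e$ *tied* if both do. If $u$ leads then, since $\rho_u,\rho_v<1$,

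$$c_{ev}=\rho_vy_{eu}\le\min\{y_{eu},\rho_uy_{ev}\}=c_{eu}.\tag{8}$$

Form a digraph on $C$ by directing every untied edge away from its leading end. Suppose it has a directed cycle. On each arc $e=(u,v)$ of the cycle, increase $y_{eu}$ by $\epsilon$ and decrease $y_{ev}$ by $\epsilon$, where $\epsilon$ is the smallest value at which one of these edges becomes tied. By (7) the shares stay nonnegative and every tail still leads. No load changes.

Consider a vertex $v$ on the cycle. On its entering arc, $c_{ev}$ increases by exactly $\rho_v\epsilon$, by (8). On its leaving arc $e'$, the value $c_{e'v}$ decreases by at most $\rho_v\epsilon$, by the definition of $c$. Thus (2) is preserved.

Each round removes an arc and creates none, so after at most $|E|$ rounds the digraph is acyclic. A common denominator of the initial shares and the thresholds in (7) remains a denominator of all shares, so the numbers have polynomial size.

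Finally take a topological order. The earlier end of every edge inside $C$ leads on it, and (8) gives (4). □

**Lemma 3.4.** *After the amounts have been lowered in Step 2,* (5) *holds and every edge with $g_e>0$ has a tight end. Its first tight end $u$ satisfies $g_e\le c_{eu}$.*

**Proof.** Consider the moment at which $e$ is visited. For each critical end $v$ of $e$, let

$$a_v=t_v-\sum_{e'\in\delta(v)\setminus\{e\}}\min\{g_{e'},c_{e'v}\}.$$

Inequality (5) at $v$ says that $a_v\le\min\{g_e,c_{ev}\}$. So replacing $g_e$ by the largest of 0 and the values $a_v$ preserves (5) and does not increase $g_e$.

If the new value is positive, then $g_e=a_v\le c_{ev}$ for some critical end $v$, and (5) now holds with equality at $v$. Equality persists, since the amounts only decrease while (5) is maintained. Thus $v$ is tight. The first tight end $u$ is either $v$ or precedes $v$, and by (4) we have $g_e\le c_{ev}\le c_{eu}$. □

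The next lemma requires no independence between the sets $L_u$.

**Lemma 3.5.** *Let $z_v=\frac12$. For $e\in I_v$ let $u(e)$ be its owner, and suppose that $L_{u(e)}$ has been defined and has measure $\frac12-f_{u(e)}$. Put $M_v=\sum_{e\in I_v}g_e/f_{u(e)}$. Then:*

(a) *$R_v(\omega)\le m_v\le M_v/2$ for all $\omega$, and $\mathbb E[R_v]=-M_v/2$.*

(b) *$\Pr[R_v\le-m_v]\ge\frac12$.*

(c) *If $M_v\le k_v$ and $0\le s\le k_v/2$, then $\Pr[R_v>s]\le\frac12-s/k_v$.*

**Proof.** We drop the subscript $v$. No neighbor of $v$ has $z$-value 0, so every $u(e)$ is tight and $0<f_{u(e)}<\frac12$. This gives $m\le M/2$.

By (6), an edge $e\in I$ with owner $u$ contributes $g_e$ to $R$ when $\omega\in L_u$. Otherwise it contributes $-g_e/\rho_u=g_e-g_e/f_u$. Therefore

$$R=m-M+Y,\qquad\text{where}\quad Y(\omega)=\sum_{e\in I:\ \omega\in L_{u(e)}}\frac{g_e}{f_{u(e)}}.$$

We have $0\le Y\le M$ and $\mathbb E[Y]=M/2-m$, which proves (a).

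The event $R\le-m$ is the event $Y\le2\,\mathbb E[Y]$. It has probability at least $\frac12$ by Markov's inequality (and probability 1 if $\mathbb E[Y]=0$). This proves (b).

In (c), the probability is zero if $s\ge m$. If $s<m$, then $M>0$ and Markov's inequality gives

$$\Pr[R>s]=\Pr[Y>M-m+s]\le\frac{M/2-m}{M-m+s}\le\frac{M/2-s}{M}\le\frac12-\frac sk .$$

In the second inequality we added $m-s>0$ to both the numerator and the denominator of a fraction in $[0,1]$. □

By part (b) and induction along the order, the sets $L_v$ of all tight vertices exist.

**Lemma 3.6.** *$\mathbb E[X_v]\le x_v+z_v$ for every $v\in V$.*

**Proof.** We again drop the subscript $v$, and write $\ell=\ell_v(y)=bk+t$. When $t>0$ we will use

$$\ell+t/\rho=bk+t/f\le(b+1)k.\tag{9}$$

*Case 1: $z=0$.* All neighbors of $v$ are passive. If $t\le0$, the load of $v$ never changes and $X\le b$. If $t>0$, the load is $bk$ with probability $1-f$, and is $\ell+t/\rho$ otherwise. By (9), $\mathbb E[X]\le b+f=x$.

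*Case 2: $z=1$.* Here $v$ is passive. An edge $e\in I$ with owner $u$ changes the expected load of $v$ by $-g_e/(2f_u)$ if $u$ is tight, and by $(1-f_u)g_e-f_ug_e/\rho_u=0$ if $z_u=0$. So the expected load is at most $\ell\le kx$, and $\mathbb E[X]\le x+1$.

*Case 3: $z=\frac12$ and $v$ is tight.* Let $O$ be the set of edges owned by $v$. Every edge at $v$ with $g_e>0$ lies in $O\cup I$. For $\omega\in L_v$ we have $R\le-m$, so by (5) the load is

$$\ell-\sum_{e\in O}g_e+R\le\ell-\sum_{e\in\delta(v)}g_e\le\ell-t=bk.$$

Now let $\omega\notin L_v$. We claim that each edge $e\in\delta(v)$ raises the load of $v$ by at most $\min\{g_e,c_{ev}\}/\rho$. For $e\in O$ this follows from (6) and $g_e\le c_{ev}$. For $e=\{u,v\}\in I$ the increase is at most $g_e$. As both ends are critical,

$$g_e\le c_{eu}\le\min\{y_{eu},y_{ev}\}\le c_{ev}/\rho .$$

Also $g_e\le g_e/\rho$, and the claim follows.

Since $v$ is tight, these bounds sum to exactly $t/\rho$. By (9), $X\le b+1$ outside $L_v$. Hence

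$$\mathbb E[X]\le b+1-\left(\tfrac12-f\right)=x+\tfrac12 .$$

*Case 4: $z=\frac12$ and $v$ is passive.* The load is $\ell+R$. If $M\ge k$, then Lemma 3.5(a) gives

$$\mathbb E[X]\le\frac{\ell-M/2}{k}+1\le x+\tfrac12 .$$

So assume $M<k$. Then $R<k/2$ for all $\omega$, and the load is less than $(b+f+\frac12)k$.

Suppose first that $f<\frac12$, so that $X\le b+1$. We have $t\le m$. Indeed, if $v$ is not critical then $t\le0$. If $v$ is critical, the inequality follows from (5), because all its edges with $g_e>0$ lie in $I$. By Lemma 3.5(b), with probability at least $\frac12$ the load is at most $\ell-m\le bk$. Hence $\mathbb E[X]\le b+\frac12\le x+\frac12$.

Finally suppose that $f\ge\frac12$. Then $X\le b+2$, and $X=b+2$ requires $R>(1-f)k$. By Lemma 3.5(c) this has probability at most $f-\frac12$. Hence $\mathbb E[X]\le b+1+(f-\frac12)=x+\frac12$. □

### 3.1. The integrality gap

Every fractional vertex cover dominates a convex combination of fractional vertex covers with values in $\{0,\frac12,1\}$ [14]. Averaging Theorem 3.1 over such a combination gives a statement that does not involve the weights.

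**Corollary 3.7.** *If $(x,y)$ is feasible for* (1) *and $z$ is any fractional vertex cover of $G$, then $x+z$ is coordinatewise at least a convex combination of capacitated covers.*

The resulting bound $OPT-LP\le\tau^*$ is asymptotically sharp. Take $K_n$ with unit weights, unit demands and capacities $n-1$. By Lemma 2.1, setting all variables to $\frac12$ is feasible for (1). So $LP\le n/2=\tau^*$, while $OPT=n-1$.

## 4. Hardness of a smaller error

Say that an algorithm has *error* $\Delta$ if it always returns a cover of weight at most $OPT+\Delta$. We first show that no polynomial time method improves the coefficient in Theorem 3.2, even when a minimum vertex cover is easy to find.

We use the following result of Dinur, Guruswami, Khot and Regev [5]. For every $\eta\in(0,\frac12)$ there is an $r$ such that, given an $r$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish whether it has a vertex cover of size at most $\eta N$, or all its vertex covers have size at least $(1-\eta)N$. (Their construction has vertex weights which, as they note, are removed by duplicating vertices.)

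**Theorem 4.1.** *Let $0<\epsilon<1$. Unless* P = NP, *no polynomial time algorithm has error $(1-\epsilon)\tau$, even on simple bipartite graphs with unit weights and unit demands.*

**Proof.** Let $H$ be a hypergraph as above for $\eta=\epsilon/4$, with $N$ vertices and $p$ hyperedges. Let $\tau_H$ be the size of its smallest vertex cover. We may assume $N>2/\epsilon$.

One side of $G$ consists of the vertices of $H$, each of capacity $p$, and a new vertex $o$ of capacity 1. The other side has a vertex of capacity $r$ for each hyperedge $h$. This vertex is joined to $o$ and to the $r$ members of $h$. The first side is a vertex cover, so $\tau\le N+1$.

We claim that $OPT=p+\tau_H$. Given a vertex cover $T$ of $H$, buy one copy of each vertex of $T$ and of each $h$. Every $h$ passes one edge to a member in $T$ and covers its other $r$ edges. This costs $p+|T|$.

Conversely, take a capacitated cover $x$ with an integral assignment. Let $T$ be the set of vertices of $H$ that it uses. Let $a_h=1$ if the edge $\{h,o\}$ is assigned to $o$, and $a_h=0$ otherwise. Then $x_o\ge\sum_ha_h$, and $x_h+a_h\ge1$ for every $h$.

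If $h$ misses $T$, its load is $r+1-a_h$, and so $x_h+a_h\ge2$. The weight of $x$ is therefore at least

$$p+|T|+|\{h:h\cap T=\emptyset\}|\ge p+\tau_H .$$

This proves the claim.

If $\tau_H\le\eta N$, an algorithm with error $(1-\epsilon)\tau$ returns a cover of weight at most

$$p+\eta N+(1-\epsilon)(N+1)<p+(1-\eta)N.$$

If $\tau_H\ge(1-\eta)N$, no such cover exists. The algorithm therefore distinguishes the two cases. □

### 4.1. Unsplittable demands

Guha et al. [9] also give a 3-approximation for the version in which each demand must go entirely to one end. As there, a demand may exceed a capacity and be served by several copies. Theorem 3.2 has no analogue for this version.

**Theorem 4.2.** *Let $c$ be a positive integer. Unless* P = NP, *no polynomial time algorithm for arbitrary unsplittable demands has error $c\tau$, even on stars.*

**Proof.** We reduce from SUBSET SUM [7], with positive integers $a_1,\dots,a_p$, total $A$ and target $B$. We may assume $A<2B$: otherwise add an item of size $A+1$ and increase the target by $A+1$.

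Put $\gamma=cp+1$. The star has $p$ leaves of weight 1 and capacity 1, so $\tau\le p$. The edge at leaf $i$ has demand $2\gamma a_i$. The center has capacity $2\gamma B$ and weight $2\gamma B-\gamma$.

Suppose the items whose edges go to the center have total $\sigma$. The center needs $j=\lceil\sigma/B\rceil\le2$ copies, and the cost is

$$2\gamma A+2\gamma(jB-\sigma)-j\gamma .$$

If $\sigma=B$, this equals $2\gamma A-\gamma$. Otherwise either $\sigma=j=0$ or $jB-\sigma\ge1$, and the cost is at least $2\gamma A$. Since $c\tau<\gamma$, an algorithm with error $c\tau$ decides the instance. □

This reduction uses demands larger than the capacities of the leaves. We do not know whether error $(1+\epsilon)\tau^*$ is attainable when every unsplittable demand fits into one copy of either end.

### 4.2. $r$-hypergraphs

In an $r$-hypergraph each edge has at most $r$ vertices and may be assigned to any of them. The algorithm of [9] is then an $r$-approximation. An error proportional to $\tau$, however, is special to graphs.

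**Theorem 4.3.** *Let $c$ be a positive integer. Unless* P = NP, *no polynomial time algorithm for 3-hypergraphs has error $c\tau$, even with unit weights and unit demands.*

**Proof.** Let $G_0$ be a graph whose minimum vertex cover has size $\tau_0\ge1$. Take $c+1$ disjoint copies of $G_0$, and give each vertex a capacity equal to the total number of edges. Add one new vertex $o$, of capacity 1, to every edge. The resulting 3-hypergraph has $\tau=1$.

A copy of $o$ covers a single edge, and can be replaced by another vertex of that edge at no extra cost. Hence $OPT=(c+1)\tau_0$. The weight of any cover with error at most $c$, divided by $c+1$ and rounded down, equals $\tau_0$. Computing $\tau_0$ is NP-hard [7]. □

## References

[1] A. Atamtürk, D. Rajan, On splittable and unsplittable flow capacitated network design arc-set polyhedra, Math. Programming 92 (2002) 315–333.

[2] R. Bar-Yehuda, G. Flysher, J. Mestre, D. Rawitz, Approximation of partial capacitated vertex cover, SIAM J. Discrete Math. 24 (2010) 1441–1469.

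[3] J. Chuzhoy, J. Naor, Covering problems with hard capacities, SIAM J. Comput. 36 (2006) 498–515.

[4] R. Dabas, S. Khuller, E. Rivkin, Capacitated partition vertex cover and partition edge cover, arXiv:2512.17844, 2025.

[5] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[6] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan, Dependent rounding and its applications to approximation algorithms, J. ACM 53 (2006) 324–360.

[7] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, 1979.

[8] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[9] S. Guha, R. Hassin, S. Khuller, E. Or, Capacitated vertex covering, J. Algorithms 48 (2003) 257–270.

[10] M.-J. Kao, Iterative partial rounding for vertex cover with hard capacities, in: Proc. of the 28th ACM–SIAM Symposium on Discrete Algorithms, 2017; arXiv:1606.08667.

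[11] S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\epsilon$, J. Comput. System Sci. 74 (2008) 335–349.

[12] S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, D.R. Wood, Majority colourings of digraphs, Electron. J. Combin. 24 (2) (2017) P2.25.

[13] T.L. Magnanti, P. Mirchandani, R. Vachani, The convex hull of two core capacitated network design problems, Math. Programming 60 (1993) 233–250.

[14] G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975) 232–248.

[15] OpenAI, The factor-two hardness threshold for vertex cover, preprint, github.com/openai/math, 2026.

[16] S.C.-W. Wong, Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs, in: Proc. of the 28th ACM–SIAM Symposium on Discrete Algorithms, 2017; arXiv:1606.07861.
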